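\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\bo}[1]{\boldsymbol{#1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\M}{\mathcal{M}}

\title{Limits of lag selection in the separation of stationary time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SOBI (Second Order Blind Identification) recovers latent time series by jointly diagonalizing autocovariance matrices, and its accuracy depends on the lags that are used. We determine how much can be gained by selecting the lags, and how much of this gain a feasible search can guarantee. The sources are independent Gaussian MA($q$) processes, each spectral density varies by a factor of at most $r$, and accuracy is measured by the limiting variances. Symmetric SOBI with all $q$ lags is then within the factor $C(r)=(r+1/r)^2/4$ of every symmetric or deflation-based SOBI estimate. As $q$ is allowed to grow, this constant is sharp, even against a single lag and against deflation-based SOBI with all lags. No preassigned list of $e^{o(q)}$ candidate lag sets has an asymptotically smaller worst-case factor. Unless P${}={}$NP, no polynomial time algorithm guarantees the factor $\max\{1,cr^2\}$, where $c>0$ is an absolute constant, even for two sources with known autocovariances. In the worst case, and up to an absolute constant, no such algorithm therefore improves on making no selection at all.

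Keywords: Blind source separation; Hardness of approximation; Kantorovich inequality; Lag selection; SOBI
\end{abstract}

\section{Introduction}

In second order source separation, a $p$-variate time series $\bo x_t=\bo\mu+\bo\Omega\bo z_t$ is observed, where $\bo\Omega$ is an unknown nonsingular matrix and the components of $\bo z_t$ are uncorrelated stationary series. The task is to estimate an {\it unmixing matrix} $\bo\Gamma$ that restores these components. The AMUSE method of \citet{Tong} does this with the autocovariance matrix at one lag. The SOBI method of \citet{Bel} uses several lags, which the user has to choose.

The limiting distribution of the deflation-based SOBI estimate was found by \citet{M14}, and that of the symmetric estimate by \citet{M16}. The latter paper leaves two questions. First, the symmetric estimate is better in three of its four example models and worse in the fourth, where the summed variances are 75.1 and 61.6. One may ask how large such a reversal can be. Second, the choice of lags, for which only empirical guidelines such as those of \citet{Tang} were available, is stated there as an open problem. The proposed remedy has two stages: fit a model for the sources, and then take the best of all SOBI estimates in that model. \citet{Tas} implemented this idea for a list of candidate lag sets, under the name eSOBI. In a different direction, \citet{Yer} kept the lags fixed and optimized the weights of the estimating equations.

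In this paper we study both questions for independent Gaussian MA($q$) sources whose spectral densities vary by a factor of at most $r$. The largest possible gain over symmetric SOBI with all lags is $C(r)=(r+1/r)^2/4$. The upper bound uses the Kantorovich inequality in the same way as the classical efficiency bound for least squares \citep{Wat}. The new point is that the whole gain can be approached just by dropping lags, or just by changing to deflation.

Our main results are two worst-case lower bounds for the second stage, which hold even if the first stage is free of error. A preassigned candidate list must be exponentially long in $q$ to guarantee any fixed factor below $C(r)$. Further, unless P${}={}$NP, the best factor that a polynomial time algorithm can guarantee has the exact order $r^2$.

Hardness results are known for other selection problems, such as variable selection in regression \citep{Fos} and sensor selection for Kalman filtering \citep{Ye}. In those reductions one is free to design a matrix. In lag selection the covariances of the sample autocovariances are dictated by the spectral densities, and we require these to stay within bounds that do not depend on the size of the problem. Most of our work goes into meeting this requirement. We know of no earlier lower bound for lag selection in SOBI.

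Section~\ref{model} specifies the model, and Section~\ref{sobi} gives the limiting variances in spectral form. The three theorems are stated in Section~\ref{main}. The constructions behind the lower bounds are described in Section~\ref{constr}, and Section~\ref{concl} discusses their scope. All proofs are in the Appendix.

\section{Source separation model with bounded spectra}\label{model}

For a $2\pi$-periodic function $h$, write $\int h=(2\pi)^{-1}\int_{-\pi}^{\pi}h(\omega)\,d\omega$ and $\|h\|^2=\int|h|^2$. Let $\lambda_{kj}$ be the autocovariance of the $j$th source at lag $k$. We make the following assumptions.
\begin{itemize}
\item[(A1)] The $p$ sources are independent stationary Gaussian series with mean zero and variance one, and $\lambda_{kj}=0$ for $k>q$.
\item[(A2)] The spectral densities $f_j(\omega)=1+2\sum_{k=1}^q\lambda_{kj}\cos k\omega$ satisfy $\max f_j\le r\min f_j$, $j=1,\dots,p$.
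\item[(A3)] The sums $\sum_{k=1}^q\lambda_{kj}^2$, $j=1,\dots,p$, are distinct.
\end{itemize}
The class of these models is denoted by $\M(p,q,r)$. Every positive even trigonometric polynomial of degree at most $q$ with $\int f=1$ is the spectral density of a standardized Gaussian MA($q$) process. A model can thus be specified by giving $f_1,\dots,f_p$. The estimates below are affine equivariant, so we take $\bo\mu=\bo0$ and $\bo\Omega=\bo I_p$.

\section{SOBI estimates based on a set of lags}\label{sobi}

\subsection{Symmetric and deflation-based approaches}

A {\it lag set} $L$ is a finite set of positive integers, and $L_q=\{1,\dots,q\}$. Let $\hat{\bo S}_k$ be the symmetrized sample autocovariance matrix at lag $k$. Both estimates $\hat{\bo\Gamma}=(\hat\gamma_{ij})$ satisfy $\hat{\bo\Gamma}\hat{\bo S}_0\hat{\bo\Gamma}'=\bo I_p$. The symmetric estimate maximizes the sum over its rows $\bo\gamma_j$ of
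\[
\sum_{k\in L}(\bo\gamma_j'\hat{\bo S}_k\bo\gamma_j)^2 .
\]
The deflation-based estimate maximizes this expression for one row at a time. The signs and order of the rows are then matched to the sources. We call $L$ {\it admissible} if the sums $\sum_{k\in L}\lambda_{kj}^2$ are distinct, which is the identifiability condition of \citet{M16}.

\begin{definition}
For an admissible $L$, let $V_s(L)$ and $V_d(L)$ be the sums of the limiting variances of $\sqrt T\hat\gamma_{ij}$, $i\ne j$, for the symmetric and deflation-based estimates, as the series length $T\to\infty$. For other $L$ both are $\infty$. Put $V(L)=\min\{V_s(L),V_d(L)\}$.
\end{definition}

This is the efficiency measure used by \citet{M16}.

\subsection{Limiting variances}

For an even trigonometric polynomial $h$, let $h_L$ be the sum of its terms in $\cos k\omega$, $k\in L$. For $i\neq j$ and a {\it weight function} $w=2\sum_{k\ge1}w_k\cos k\omega$, define
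\begin{equation}\label{aij}
a_{ij}(w)=\frac{\int (w-\int wf_i)^2f_if_j}{\left(\int w(f_i-f_j)\right)^2}.
\end{equation}
The first lemma restates the results of \citet{M14,M16}.

\begin{lemma}\label{spectral}
Under (A1) and for an admissible $L$, the limiting variance of $\sqrt T\hat\gamma_{ij}$ is $a_{ij}(w)$, where
\begin{itemize}
\item[(i)] $w=(f_i-f_j)_L$ for the symmetric estimate, and
\item[(ii)] $w$ is the one of $(f_i)_L$ and $(f_j)_L$ with the larger norm for the deflation-based estimate.
\end{itemize}
\end{lemma}

Lags above $q$ do not change these variances, so the best lag set can be found among the subsets of $L_q$.

\section{Efficiency comparisons}\label{main}

\subsection{The largest possible gain}

\begin{theorem}\label{gain}
Let $p\ge2$, $r>1$ and $C(r)=(r+1/r)^2/4$.
\begin{itemize}
\item[(i)] In every model of $\M(p,q,r)$, $V_s(L_q)\le C(r)V(L)$ for all $L$. The same bound holds for each off-diagonal element separately.
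\item[(ii)] With suprema over all $q$ and all models of $\M(p,q,r)$,
\[
\sup\frac{V_s(L_q)}{\min_kV_s(\{k\})}=\sup\frac{V_s(L_q)}{V_d(L_q)}=C(r).
\]
\item[(iii)] The ratio $V_d(L_2)/V_s(L_2)$ is unbounded over $\M(p,2,r)$.
\end{itemize}
\end{theorem}

When all lags are used, the loss from choosing the symmetric approach is thus bounded in terms of $r$, while the loss from choosing deflation is not. For $r=2$, no choice of lags or approach reduces a variance by more than 36\%. For $r=10$, a 25-fold reduction is possible. We next ask whether such reductions can be found.

\subsection{Selection from a candidate list}

\begin{theorem}\label{lists}
For all $p\ge2$, $r>1$ and $\epsilon>0$ there are $a>0$ and $q_0$ with the following property. If $q\ge q_0$ and $\mathcal L$ is a family of at most $e^{aq}$ lag sets, then in some model of $\M(p,q,r)$
\[
\min_{L\in\mathcal L}V(L)\ \ge\ (C(r)-\epsilon)\min_{L}V_s(L).
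\]
\end{theorem}

The list is fixed before the model, but the choice from the list may use the true model. By Theorem~\ref{gain}(i), the list whose only member is $L_q$ already guarantees $C(r)$. No complexity assumption is involved here.

\subsection{Selection in polynomial time}

An algorithm may also build its lag set from the model, for instance by a greedy search or by rounding a convex relaxation. By a {\it selection algorithm} we mean a deterministic algorithm whose input is the full array $(\lambda_{kj})_{k\le q,\,j\le p}$ of a model with rational autocovariances, and whose output is a lag set.

\begin{theorem}\label{hard}
There is an absolute constant $c>0$ such that the following holds for every fixed $p\ge2$ and $r>1$. Unless ${\rm P}={\rm NP}$, no polynomial time selection algorithm returns, for all $q$ and all inputs from $\M(p,q,r)$, a lag set $\hat L$ with
\[
V(\hat L)\ \le\ \max\{1,cr^2\}\,\min_LV_s(L).
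\]
\end{theorem}

As $C(r)\le r^2$, the rule $\hat L=L_q$ matches this bound up to an absolute constant. The theorem also shows that exact optimization is NP-hard for every $r>1$, that is, for sources arbitrarily close to white noise. Since $V\le V_s$, Theorems~\ref{lists} and~\ref{hard} remain true with $V_s$ on both sides or with $V$ on both sides.

\section{Construction of the unfavourable models}\label{constr}

\subsection{A problem for Toeplitz forms}

We call $(G,u)$ a {\it rational pair} if $G$ is a real even trigonometric polynomial, $u(\omega)=\sum_{k=0}^Ku_ke^{\ii k\omega}\ne0$, and all coefficients are rational. The size of the pair is the bit length of the two full coefficient lists. For a set $I$ of integers, write $u_I=\sum_{k\in I}u_ke^{\ii k\omega}$, where $u_k=0$ outside $0\le k\le K$, and
\[
J(I)=\frac{\int G|u_I|^2}{\|u_I\|^4},
\]
with $J(I)=\infty$ if $u_I=0$. Minimizing $J$ is, to any accuracy, a special case of lag selection.

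\begin{lemma}\label{real}
Fix $p\ge2$, $r>1$ and a rational $\rho\in(1,r)$. Let $(G,u)$ be a rational pair with $1\le G\le\rho^2$, and let $\zeta\in\{1/2,1/3,\dots\}$. There are an odd integer $Q\geq 1$, depending only on $\deg G$, $\rho$ and $\zeta$, a model in $\M(p,Q+2K,r)$ and a number $\Theta>0$ such that, for all $L$ and with $I=\{k:Q+2k\in L\}$,
\[
(1-\zeta)\Theta J(I)\le V(L)=V_s(L)\le(1+\zeta)\Theta J(I).
\]
The autocovariances of the model are rational and can be computed in time polynomial in $1/\zeta$ and the size of $(G,u)$.
\end{lemma}

In these models a lag set is inadmissible only if all sources have the same autocovariances on it. The convention $V=\infty$ therefore excludes no useful estimate.

\subsection{Encoding linear equations in a bounded spectrum}

The starting point for Theorem~\ref{hard} is a routine consequence of the PCP theorem. A similar gap for sign vectors was used by \citet{Cha}. For $\bo y\in\{0,1\}^n$, let $|\bo y|$ be the number of ones.

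\begin{lemma}\label{csp}
There are absolute constants $D$ and $\eta>0$ and a polynomial time map from 3-SAT formulas to integer matrices $\bo A$ with the following properties. The entries lie in $[-3,3]$. Each row has between 1 and 6, and each of the $n$ columns between 1 and $D$, nonzero entries. Further,
\begin{itemize}
\item[(a)] if the formula is satisfiable, $\bo A\bo y=\bo0$ for some $\bo y\in\{0,1\}^n$ with $|\bo y|\ge n/3$;
\item[(b)] otherwise, $\|\bo A\bo y\|^2\ge\eta|\bo y|$ for all $\bo y\in\{0,1\}^n$.
\end{itemize}
\end{lemma}

One could give each off-diagonal entry of $\bo A'\bo A$ its own Fourier coefficient, but the resulting function would have a norm of order $\sqrt n$. Instead, we give each equation its own frequency band. An unknown is then represented by many lags, and we have to show that nothing is gained by selecting only some of them. This is the content of the main lemma.

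\begin{lemma}\label{toep}
There is an absolute rational constant $c_0\in(0,1)$ such that, for each fixed $\epsilon\in(0,1)$, there is a polynomial time map from 3-SAT formulas to rational pairs $(g,u)$ with $0\le g\le1$ and the following properties. Write
\[
t(I)=\frac{\|u_I\|^2}{\|u\|^2}\quad\text{and}\quad \mathcal E(I)=\frac{\int g|u_I|^2}{\|u\|^2}.
\]
\begin{itemize}
\item[(a)] If the formula is satisfiable, $t(I)\ge c_0$ and $\mathcal E(I)\le\epsilon$ for some $I$.
\item[(b)] Otherwise, $\mathcal E(I)\ge c_0t(I)-\epsilon$ for all $I$.
\end{itemize}
\end{lemma}

The constant $c_0$ does not depend on $\epsilon$. We may therefore take $\epsilon$ of order $r^{-2}$, and this gives the sharp order in Theorem~\ref{hard}.

\section{Concluding remarks}\label{concl}

Under (A1)--(A3), the selection of lags can improve symmetric SOBI by the factor $C(r)$ and by no more. In the worst case, subexponential candidate lists secure none of this improvement, and polynomial time algorithms secure at most a constant factor unless P${}={}$NP.

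The difficulty comes from having to keep or drop each lag. For a given pair $(i,j)$, the minimum of (\ref{aij}) over all real weights on $L_q$ is found by solving one linear system, and it is no larger than the variance for any lag set. This supports weighting, as in \citet{Yer}, when a guarantee is wanted.

Our unfavourable models have large $q$ and nearly equal spectra, and all comparisons concern limiting variances. They do not contradict the usefulness of eSOBI for particular data. The constant $c$ given by the proof is small, and its best value remains open.

\section*{Appendix}

\noindent{\bf Proof of Lemma~\ref{spectral}}

\medskip\noindent
Theorem~1 of \citet{M16} states, after rearrangement, that with the weights in (i) and (ii)
\[
\sqrt T\hat\gamma_{ij}=\frac{\sum_{k\in L}w_k\sqrt T\,[(\hat{\bo S}_k)_{ij}-\lambda_{ki}(\hat{\bo S}_0)_{ij}]}{\sum_{k\in L}w_k(\lambda_{ki}-\lambda_{kj})}+o_p(1),\qquad i\ne j.
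\]
It is written there for consecutive lags, but uses only admissibility and the root-$T$ consistency of the $\hat{\bo S}_k$. Under (A1) these matrices are jointly asymptotically normal. Let $C_k=T^{-1}\sum_tz_{ti}z_{t+k,j}$. By independence,
\[
T\,{\rm Cov}(C_k,C_l)\to\sum_h\lambda_{hi}\lambda_{h+l-k,j}=\int\cos((l-k)\omega)f_if_j .
\]
As $(\hat{\bo S}_k)_{ij}=(C_k+C_{-k})/2+o_p(T^{-1/2})$, the limiting covariance of $\sqrt T(\hat{\bo S}_k)_{ij}$ and $\sqrt T(\hat{\bo S}_l)_{ij}$ is $\int\cos(k\omega)\cos(l\omega)f_if_j$. This gives (\ref{aij}). \qed

\bigskip\noindent{\bf Proof of Lemma~\ref{real}}

\medskip\noindent
We first approximate $\sqrt G$ by
\[
\phi=\rho\sum_{l=0}^{\ell}\binom{1/2}{l}(G/\rho^2-1)^l .
\]
The terms with $l\ge1$ are nonpositive and $\sum_{l\ge1}|\binom{1/2}{l}|=1$. Hence $\sqrt G\le\phi\le\rho$ and $\phi-\sqrt G\le\rho(1-\rho^{-2})^\ell$. Some $\ell=O(\log(1/\zeta))$, depending only on $\rho$ and $\zeta$, therefore gives $G\le\phi^2\le(1+\zeta/3)G$.

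Put $Q=2\ell\deg G+1$ and
\[
f(\omega)=\frac{\phi(2\omega)}{\int\phi},\qquad d(\omega)=2\sum_{k=0}^Ku_k\cos((Q+2k)\omega),\qquad f_j=f+(p-j)\delta d .
\]
Then $1/\rho\le f\le\rho$, $f$ has only even frequencies, and $d$ has only odd ones. Let $b\le1$ be the smallest modulus of a nonzero Fourier coefficient of $f$. Choose a rational $\delta>0$ of polynomial bit length such that
\[
\beta:=2p\rho^2\delta\sum_k|u_k|\le\min\left\{\frac{\zeta}{20},\ \frac b{10},\ \frac{r-\rho}{r+\rho}\right\}.
\]
All these quantities are computable in polynomial time. Since $|f_j-f|\le\beta/\rho^2\le\beta f$, we have $\max f_j/\min f_j\le\rho(1+\beta)/(1-\beta)\le r$. Also
\[
\|(f_j)_L\|^2=\|f_L\|^2+(p-j)^2\delta^2\|d_L\|^2 .
\]
Thus (A1)--(A3) hold, and $L$ is admissible exactly when $u_I\ne0$. Assume from now on that it is.

We have $d_L(\omega)=2\,{\rm Re}\,(e^{\ii Q\omega}u_I(2\omega))$ and $\deg f^2<2Q$, so
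\[
\|d_L\|^2=2\|u_I\|^2\quad\text{and}\quad\|fd_L\|^2=\frac{2\int\phi^2|u_I|^2}{(\int\phi)^2}.
\]
As $\int d_Lf=0$, we get $|\int d_Lf_i|\le\beta\rho^{-2}\|d_L\|$, and hence $\|f\|\,|\int d_Lf_i|\le\beta\|fd_L\|$. The numerator of $a_{ij}(d_L)$ therefore lies between $(1-\beta)^4\|fd_L\|^2$ and $(1+\beta)^4\|fd_L\|^2$. Its denominator is $(i-j)^2\delta^2\|d_L\|^4$. The bounds for $V_s(L)$ follow, with
\[
\Theta=\frac{\sum_{i\ne j}(i-j)^{-2}}{2\delta^2(\int\phi)^2}.
\]

For deflation the weight is $w=f_L+(p-\min\{i,j\})\delta d_L$. If $f_L=0$, then $a_{ij}(w)=a_{ij}(d_L)$. Otherwise the numerator of $a_{ij}(w)$ is at least $(1-\beta)^2\rho^{-2}b^2$, and the denominator is at most $p^2(i-j)^2\delta^4\|d_L\|^4$. Using $p\delta\|d_L\|\le\beta/\rho^2$, we obtain
\[
\frac{a_{ij}(w)}{a_{ij}(d_L)}\ge\frac{(1-\beta)^2b^2}{(1+\beta)^4\beta^2}\ge1 .
\]
Hence $V(L)=V_s(L)$. \qed

\bigskip\noindent{\bf Proof of Theorem~\ref{gain}}

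\medskip\noindent
(i) On the span of $\cos k\omega$, $1\le k\le q$, write the numerator of (\ref{aij}) as $(w,\Sigma w)$, where $(\cdot,\cdot)$ is the inner product of $\|\cdot\|$ and $\Sigma$ is symmetric. Since $\int w=0$ and
\[
\textstyle\int(w-\int wf_i)^2f_i=\min_{y\in\mathbb R}\int(w-y)^2f_i,
\]
this quantity lies between $\|w\|^2\min f_i$ and $\|w\|^2\max f_i$. The eigenvalues of $\Sigma$ thus lie between $\min f_i\min f_j$ and $\max f_i\max f_j$, and its condition number $\kappa$ is at most $r^2$.

Let $d=f_i-f_j$. By the Cauchy--Schwarz inequality, $a_{ij}(w)\ge1/(d,\Sigma^{-1}d)$. The Kantorovich inequality then gives
\[
\frac{a_{ij}(d)}{a_{ij}(w)}\le\frac{(d,\Sigma d)(d,\Sigma^{-1}d)}{\|d\|^4}\le\frac{(\kappa+1)^2}{4\kappa}\le C(r),
\]
and Lemma~\ref{spectral} proves (i).

\medskip\noindent
(ii) Both suprema are at most $C(r)$ by (i). Below, the circle has total measure one. Write
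\[
R(G)=\frac{\int G\,\int G^3}{(\int G^2)^2}.
\]
An even step function that equals $\rho^2$ on a set of measure $1/(1+\rho^4)$ and 1 elsewhere has $R=C(\rho)$. Fej\'er means preserve evenness, mean values and bounds, and converge almost everywhere. Taking such a mean and perturbing its coefficients, we find for each $\epsilon>0$ a rational $\rho<r$ and an even trigonometric polynomial $G$ with rational coefficients such that
\begin{equation}\label{gadget}
1\le G\le\rho^2\quad\text{and}\quad R(G)>C(r)-\epsilon .
\end{equation}
Let $m=\deg G$ and $u=e^{\ii m\omega}G$. Then $J(\{0,\dots,2m\})=\int G^3/(\int G^2)^2$ and $J(\{m\})=1/\int G$. Their ratio is $R(G)$, so Lemma~\ref{real} with $\zeta\to0$ gives the first supremum.

For the second, let $1<\rho<r$ and let $\tau>0$ be small. Take an even step function $f$ that, for each $y\in\{\rho^{-1/2},\rho^{1/2}\}$, equals $y$ on a set of measure $\tau/(y^4(y-1)^2)$. Elsewhere let $f$ be the constant $1+O(\tau)$ that makes $\int f=1$. Put $w=f-1$ and $d=f^2w-\int f^2w$, so that $\int wd=\int f^2w^2>0$. Consider
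\[
\Psi=\frac{\int(d-\int df)^2f^2}{\|d\|^4}\cdot\frac{(\int wd)^2}{\int(w-\int wf)^2f^2}.
\]
The integral of $|w|$ and all the subtracted constants are $O(\tau)$. Moreover, $\int f^4w^2=2\tau+O(\tau^2)$, while $\int f^2w^2$ and $\int f^6w^2$ both equal $(\rho+1/\rho)\tau+O(\tau^2)$. Hence
\[
\Psi=\frac{\int f^6w^2\,\int f^2w^2}{(\int f^4w^2)^2}+O(\tau)=C(\rho)+O(\tau).
\]
Replace $f$ and $d$ by Fej\'er means of a high degree $q$, keeping $w=f-1$. This changes $\Psi$ arbitrarily little and keeps $\int wd>0$. For small $\delta>0$, the densities $f_j=f+(p-j)\delta d$ define a model in $\M(p,q,r)$, since $\|f_j-1\|$ is strictly decreasing in $j$. By Lemma~\ref{spectral}, $V_s(L_q)/V_d(L_q)\to\Psi$ as $\delta\to0$. Finally let $\tau\to0$ and $\rho\to r$.

\medskip\noindent
(iii) Take $f_j=1+b\cos2\omega+(p-j)\delta\cos\omega$ with $0<b<(r-1)/(r+1)$. As $\delta\to0$, Lemma~\ref{spectral} shows that $V_s(L_2)$ has the exact order $\delta^{-2}$ and $V_d(L_2)$ the exact order $\delta^{-4}$. \qed

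\bigskip\noindent{\bf Proof of Theorem~\ref{lists}}

\medskip\noindent
We place many copies of the single lag example at random positions. Take $G$ and $\rho$ as in (\ref{gadget}), let $m=\deg G$, and write $v=e^{\ii m\omega}G=\sum_{k=0}^{2m}v_ke^{\ii k\omega}$. Put $\|h\|_G^2=\int G|h|^2$ and $J_0=\|v\|_G^2/\|v\|^4$, so that $J_0\int G=R(G)$. Choose the reciprocal $\zeta$ of an integer such that $4\rho^3\zeta<1$ and
\begin{equation}\label{zeta}
\frac{1-\zeta}{1+\zeta}(1-4\rho^3\zeta)^2R(G)\ge C(r)-\epsilon .
\end{equation}
Let $Q$ be as in Lemma~\ref{real}, fix an integer $H\ge\max\{1,2m/\zeta\}$, and put $B=\lfloor(q-Q)/(2H+6m)\rfloor$.

For $b=0,\dots,B-1$, let $o_b$ be independent and uniform on $b(H+3m)+\{0,\dots,H-1\}$, and set $u=\sum_be^{\ii o_b\omega}v$. Lemma~\ref{real} turns each realization into a model of $\M(p,q,r)$. Frequencies from different copies differ by more than $m$. Therefore, with $v^{(b)}=v_{I-o_b}$,
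\[
J(I)=\frac{\sum_b\|v^{(b)}\|_G^2}{(\sum_b\|v^{(b)}\|^2)^2}.
\]
In particular, $I^*=\{o_b+m:0\le b<B\}$ has $BJ(I^*)=1/\int G$.

Now fix $L\in\mathcal L$. Its index set $I$ is not random, because $Q$ does not depend on $u$. For $0\le k\le2m$, let $\pi_k$ be the proportion of those $b$ for which $o_b+k\in I$, and let $\bar\pi=E(\pi_0)$. Then $|E(\pi_k)-\bar\pi|\le2m/H\le\zeta$. By Hoeffding's inequality,
\begin{equation}\label{conc}
|\pi_k-\bar\pi|\le2\zeta,\qquad k=0,\dots,2m,
\end{equation}
except with probability at most $2(2m+1)e^{-2\zeta^2B}$. As $B$ grows linearly in $q$, there are $a>0$ and $q_0$ such that, for $q\ge q_0$, some realization satisfies (\ref{conc}) for all of the at most $e^{aq}$ members of $\mathcal L$. Fix this realization.

Let $\bar v=B^{-1}\sum_bv^{(b)}$ and $t=B^{-1}\sum_b\|v^{(b)}\|^2$. We may assume $t>0$. Since $G\ge1$ and $\|\cdot\|_G^2$ is convex,
\[
BJ(I)\ge\max\{1/t,\ \|\bar v\|_G^2/t^2\}.
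\]
The coefficients of $\bar v$ are $\pi_kv_k$, so (\ref{conc}) gives $t\le(\bar\pi+2\zeta)\|v\|^2$ and $\|\bar v\|_G\ge(\bar\pi-2\rho\zeta)\|v\|_G$. If $\bar\pi+2\zeta\le\rho^{-2}$, then $1/t\ge\rho^2/\|v\|^2\ge J_0$. Otherwise $(\bar\pi-2\rho\zeta)/(\bar\pi+2\zeta)\ge1-4\rho^3\zeta$. In both cases $BJ(I)\ge(1-4\rho^3\zeta)^2J_0$, that is,
\[
J(I)\ge(1-4\rho^3\zeta)^2R(G)J(I^*).
\]
Lemma~\ref{real} and (\ref{zeta}) complete the proof. \qed

\bigskip\noindent{\bf Proof of Lemma~\ref{csp}}

\medskip\noindent
We use two known results. By \citet{Fei}, there are $\epsilon_0>0$ and a polynomial time map from 3-SAT formulas to formulas with three distinct variables in each clause and five occurrences of each variable, such that satisfiable formulas stay satisfiable and, for the others, every assignment violates at least a fraction $\epsilon_0$ of the clauses. Also, for absolute constants $d_0$ and $h_0>0$, one can construct in polynomial time a $d_0$-regular graph on any number $\nu$ of vertices in which at least $h_0|S|$ edges leave each vertex set $S$ with $|S|\le\nu/2$ \citep[Lemma~2.1]{Din}. The use of such graphs to tie copies of a variable together is due to \citet{Pap}.

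Apply the first result, and build the graph on the set of variables and clauses. There are then $5\nu/8$ clauses. Introduce an unknown $o_v$ for each vertex $v$, unknowns $y_v,y_{\neg v}$ for each variable $v$, and unknowns $s_v,s'_v$ for each clause $v$. Thus $n=3\nu$. The rows of $\bo A$ are the equations
\begin{align*}
y_v+y_{\neg v}-o_v&=0&&\text{for a variable $v$},\\
y_{l_1}+y_{l_2}+y_{l_3}+s_v+s'_v-3o_v&=0&&\text{for a clause $v=l_1\vee l_2\vee l_3$},\\
o_v-o_{v'}&=0&&\text{for an edge $vv'$ with $v\ne v'$}.
\end{align*}
We can take $D=\max\{6,d_0+1\}$. A satisfying assignment extends to a solution with all $o_v=1$, which proves (a).

For (b), let $\bo y$ violate $Z$ equations, so that $Z\le\|\bo A\bo y\|^2$. By expansion, the $o_v$ can be made equal by changing at most $Z/h_0$ of them. The new vector violates $Z'\le(1+D/h_0)Z$ equations. If the common value is 0, every remaining one lies in a violated equation, and $|\bo y|\le6Z'+Z/h_0$. If it is 1, declare $v$ true when $y_v=1$. A clause is satisfied whenever its own equation and those of its three variables hold. Hence $5Z'\ge5\epsilon_0\nu/8$, and $|\bo y|\le3\nu\le24Z'/\epsilon_0$. \qed

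\bigskip\noindent{\bf Proof of Lemma~\ref{toep}}

\medskip\noindent
Let $\bo A=(A_{ej})$ be the $m\times n$ matrix of Lemma~\ref{csp}. The positive constants $c_1,c_2,c_3$ below depend only on $D$ and $\eta$.

\medskip\noindent{\it Step 1: Frequencies.}
Call positive integers $N_1,\dots,N_n$ {\it $h$-free} if $\sum_jl_jN_j\ne0$ whenever the integers $l_j$ satisfy $|l_j|\le h$ and between one and eight of them are nonzero. The numbers
\[
N_j=\sum_{i=0}^7(jR)^i,\qquad R=8hn^7+1,
\]
are $h$-free and of polynomial magnitude. Indeed, $\sum_jl_jN_j=\sum_is_iR^i$ with $s_i=\sum_jl_jj^i$ and $|s_i|<R$. If this sum is zero, then all $s_i$ are zero, and the Vandermonde determinant shows that all $l_j$ are zero.

Let $\sigma(\theta)=\sum_{|l|\le M}\sigma_le^{\ii l\theta}$ be a Fej\'er mean of ${\rm sign}(\cos\theta)$, with $M=M(\epsilon)$ so large that $s:=\|\sigma\|^2\ge1-\epsilon/4$. It is real and even, has only odd frequencies, and satisfies $|\sigma|\le1$. Take $3M$-free numbers $N_1,\dots,N_n$ for the columns and $4$-free numbers $b_1,\dots,b_m$ for the rows, and put $N=4\max_eb_e+1$.

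Form a matrix $(\tilde A_{aj})$ with rows indexed by $a\in\mathbb Z_N$, by placing row $e$ of $\bo A$ at both $b_e$ and $-b_e$ and zeros elsewhere. Let $S_a$ be the support of its row $a$, and $B_j$ the support of its column $j$. With $\chi_a(k)=e^{2\pi\ii ak/N}$, the function
\[
\alpha_j(k)=\sum_{a}\tilde A_{aj}\chi_a(k)
\]
is real and $N$-periodic. Its mean square is $2\sum_eA_{ej}^2\in[2,18D]$.

\medskip\noindent{\it Step 2: A pair in two variables.}
Let $K_0=N\lceil8/\epsilon\rceil$, and let $F(\omega)=|N^{-1}\sum_{k=1}^Ne^{\ii k\omega}|^2$. Using the Riesz products $P_a(\theta)=\prod_{j\in S_a}(1+\sigma(N_j\theta))$, define
\begin{align*}
g_0(\omega,\theta)&=\frac1{64}\sum_{a\in\mathbb Z_N}F(\omega+2\pi a/N)P_a(\theta),\\
U(\omega,\theta)&=\sum_{k=1}^{K_0}\sum_{j=1}^n\alpha_j(k)\sigma(N_j\theta)e^{\ii k\omega}.
\end{align*}
Since $\sum_aF(\omega+2\pi a/N)=1$ and $0\le P_a\le64$, we have $0\le g_0\le1$. As $P_a=P_{-a}$, also $g_0(-\omega,-\theta)=g_0(\omega,\theta)$.

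The Fourier coefficients of $U$ are the real numbers $\alpha_j(k)\sigma_l$, $l$ odd, at the distinct frequencies $(k,lN_j)$. A selection of them is given by $\xi(k,j,l)\in\{0,1\}$, with $\xi=0$ for $k\notin[1,K_0]$. The selected part is
\[
U_\xi=\sum_{k,j}w_{kj}(N_j\theta)e^{\ii k\omega},\qquad w_{kj}(\theta)=\alpha_j(k)\sum_l\xi(k,j,l)\sigma_le^{\ii l\theta}.
\]
Put $\pi_j(k)=\sum_l\xi(k,j,l)\sigma_l^2\in[0,1]$. Then $\|w_{kj}\|^2=\alpha_j(k)^2\pi_j(k)$ and $\int w_{kj}\sigma=\alpha_j(k)\pi_j(k)$.

\medskip\noindent{\it Step 3: Decomposition into windows.}
A window $W$ is a set of $N$ consecutive integers. Write $\langle\cdot\rangle$ for the average over $k\in W$, and define
\[
v_{aj}(\theta)=\langle\overline{\chi_a(k)}\,w_{kj}(\theta)\rangle,\qquad\mu_{aj}=\int v_{aj}\sigma=\langle\overline{\chi_a}\,\alpha_j\pi_j\rangle,
\]
\[
t_W=\sum_j\langle\alpha_j^2\pi_j\rangle,\qquad\mathcal E_W=\sum_a\int P_a(\theta)\Big|\sum_jv_{aj}(N_j\theta)\Big|^2 .
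\]
Parseval's identity on $\mathbb Z_N$ gives $\sum_a\|v_{aj}\|^2=\langle\alpha_j^2\pi_j\rangle$. In particular, $\mathcal E_W\le64t_W$.

Multiply $U_\xi$ by $N^{-1}\sum_{k=1}^Ne^{-\ii k(\omega+2\pi a/N)}$. Up to a factor of modulus one, the coefficient of $e^{\ii k_0\omega}$ in the product is $\sum_jv_{aj}(N_j\theta)$ for the window $\{k_0+1,\dots,k_0+N\}$. Also, each integer lies in $N$ windows. Parseval's identity in $\omega$ thus gives
\begin{equation}\label{windows}
\iint g_0|U_\xi|^2=\frac1{64}\sum_W\mathcal E_W,\qquad\iint|U_\xi|^2=\sum_Wt_W .
\end{equation}

Expanding $\mathcal E_W$ produces the terms
\[
\int v_{aj}(N_j\theta)\overline{v_{aj'}(N_{j'}\theta)}\prod_{i\in S}\sigma(N_i\theta),\qquad S\subset S_a .
\]
Each involves at most eight indices and has degree at most $3M$ in each $N_i\theta$. By freeness, it may be computed as if the $N_i\theta$ were independent uniform angles. All factors have only odd frequencies, so the term vanishes unless every index occurs an even number of times. The remaining cases are $j=j'$ with $S=\emptyset$, which gives $\|v_{aj}\|^2$, and $j\ne j'$ with $S=\{j,j'\}$, which gives $\mu_{aj}\overline{\mu_{aj'}}$. Hence
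\begin{equation}\label{key}
\mathcal E_W=\sum_j\Delta_j+\sum_a\Big|\sum_{j\in S_a}\mu_{aj}\Big|^2,\qquad\Delta_j=\langle\alpha_j^2\pi_j\rangle-\sum_{a\in B_j}|\mu_{aj}|^2 .
\end{equation}
The second sum in $\mathcal E_W$ tests the equations. We shall see that the first penalizes partial selections.

\medskip\noindent{\it Step 4: The satisfiable case.}
Take $\bo y$ from Lemma~\ref{csp}(a) and $\xi(k,j,l)=y_j$ for $1\le k\le K_0$. Put $t_0=s\sum_jy_j\langle\alpha_j^2\rangle$. Then
\[
\iint|U_\xi|^2=K_0t_0\ge\frac1{27D}\iint|U|^2 .
\]
For a window inside $[1,K_0]$ we have $\mu_{aj}=sy_j\tilde A_{aj}$, so (\ref{key}) gives $\mathcal E_W=(1-s)t_0$. Fewer than $2N$ other windows meet $[1,K_0]$, and each has $\mathcal E_W\le64t_0$. By (\ref{windows}),
\[
\iint g_0|U_\xi|^2\le\Big(1-s+\frac{2N}{K_0}\Big)K_0t_0\le\frac\epsilon2\iint|U|^2 .
\]

\medskip\noindent{\it Step 5: The unsatisfiable case.}
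We first show that all real functions $\phi,\psi$ in the span of $\{\chi_a:a\in B_j\}$ satisfy
\begin{equation}\label{min}
\langle\min\{\phi^2,\psi^2\}\rangle\ge c_2\min\{\langle\phi^2\rangle,\langle\psi^2\rangle\},
\end{equation}
with $c_2\le1$. By shrinking the function with the larger norm and then rescaling both, we may assume $\langle\phi^2\rangle=\langle\psi^2\rangle=1$. Both functions are linear combinations of the sines and cosines of at most $D$ angles $2\pi b_ek/N$. If $\sum_e|l_e|\le4$, then $\sum_el_eb_e\equiv0\pmod N$ only when all $l_e=0$. Moments of order at most four may therefore be computed with independent uniform angles. A product of two nonzero trigonometric polynomials on a torus is nonzero, so $\langle\phi^2\psi^2\rangle>0$. The coefficients range over a product of spheres of dimension less than $2D$, and compactness gives $\langle\phi^2\psi^2\rangle\ge c_1$. Finally, $\phi^2,\psi^2\le2D$ implies $\min\{\phi^2,\psi^2\}\ge\phi^2\psi^2/(2D)$. This proves (\ref{min}).

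Now fix any selection $\xi$ and any window. The function $h_j=\sum_{a\in B_j}\mu_{aj}\chi_a$ is the orthogonal projection of $\alpha_j\pi_j$ on the above span, and it is real because $B_j=-B_j$. Thus $\langle\alpha_j\pi_jh_j\rangle=\langle h_j^2\rangle=\sum_{a\in B_j}|\mu_{aj}|^2$, and
\[
\Delta_j=\langle\pi_j(\alpha_j-h_j)^2+(1-\pi_j)h_j^2\rangle\ge\langle\min\{(\alpha_j-h_j)^2,h_j^2\}\rangle .
\]
By (\ref{min}), there is $y_j\in\{0,1\}$ with
\[
\sum_{a\in B_j}|\mu_{aj}-y_j\tilde A_{aj}|^2=\langle(h_j-y_j\alpha_j)^2\rangle\le\Delta_j/c_2 .
\]
Since $|S_a|\le6$, Lemma~\ref{csp}(b) and (\ref{key}) give
\[
2\eta|\bo y|\le\sum_a\Big|\sum_{j\in S_a}y_j\tilde A_{aj}\Big|^2\le2\sum_a\Big|\sum_{j\in S_a}\mu_{aj}\Big|^2+\frac{12}{c_2}\sum_j\Delta_j\le\frac{12}{c_2}\mathcal E_W .
\]
It follows that
\[
t_W=\sum_j(\Delta_j+\langle h_j^2\rangle)\le\Big(1+\frac2{c_2}\Big)\sum_j\Delta_j+36D|\bo y|\le c_3\mathcal E_W .
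\]
Summing over the windows, we get $\iint g_0|U_\xi|^2\ge(64c_3)^{-1}\iint|U_\xi|^2$ for every $\xi$.

\medskip\noindent{\it Step 6: One variable and rational coefficients.}
Let $H=K_0+N$ and $g(\omega)=g_0(\omega,H\omega)$. Let $u$ be $U(\omega,H\omega)$ times the least power of $e^{\ii\omega}$ that makes all frequencies nonnegative. Distinct frequencies of $U$ stay distinct, so the sets $I$ correspond to the selections $\xi$. Both $|U_\xi|^2$ and $g_0|U_\xi|^2$ have degree less than $H$ in $\omega$, so the substitution preserves their integrals. The function $g$ is even.

For fixed $\epsilon$, the degrees of $g$ and $u$ are polynomial in $n$, and their coefficients can be computed to any inverse polynomial accuracy in polynomial time. Given a constant $\zeta>0$, we can therefore make the coefficients rational while changing $u$ by at most $\zeta\|u\|$ in norm and $g$ by at most $\zeta$ uniformly. A small affine adjustment keeps $0\le g\le1$. This changes $t(I)$ and $\mathcal E(I)$ by $O(\zeta)$, uniformly in $I$. Fix a positive rational $c_0\le\min\{1/(54D),1/(64c_3)\}$. For $\zeta$ small enough, Steps 4 and 5 give (a) and (b). \qed

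\bigskip\noindent{\bf Proof of Theorem~\ref{hard}}

\medskip\noindent
Let $c=c_0^2/50$, and suppose that a polynomial time selection algorithm guarantees the factor $\kappa=\max\{1,cr^2\}$. By Lemma~\ref{real}, for any rational pair with $1\le G\le\rho^2$ we can then find a set $\hat I$ with
\begin{equation}\label{approx}
J(\hat I)\le\kappa\,\frac{1+\zeta}{1-\zeta}\,\min_IJ(I),
\end{equation}
in time polynomial in the size of the pair and in $1/\zeta$. The value $J(\hat I)$ can be computed exactly. We show that it decides 3-SAT.

\medskip\noindent{\it The case $cr^2\ge1$.}
Choose a rational $\rho\in[r/2,r)$. Apply Lemma~\ref{toep} with $\epsilon=c_0/(2\rho^2)$, and put $G=1+(\rho^2-1)g$. Then
\[
\|u\|^2J(I)=\frac{t(I)+(\rho^2-1)\mathcal E(I)}{t(I)^2}.
\]
For a satisfiable formula, the minimum of this expression is at most $2/c_0$. Hence (\ref{approx}) with $\zeta=1/2$ gives $\|u\|^2J(\hat I)\le6cr^2/c_0<c_0\rho^2/2$.

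For an unsatisfiable formula, every $I$ has $\|u\|^2J(I)\ge c_0\rho^2/2$. This is clear if $t(I)\le\rho^{-2}$. Otherwise $\mathcal E(I)\ge c_0t(I)/2$, and the bound follows from $t(I)\le1$. The two cases are thus distinguished.

\medskip\noindent{\it The case $cr^2<1$.}
Now $\kappa=1$. We add one large coefficient to $u$ and let $G$ be nearly constant. Choose rationals $\rho\in(1,r)$ and $\gamma\in(0,1/4)$ with $(1+2\gamma)/(1-2\gamma)\le\rho^2$, and an integer $\Lambda\ge2/\gamma$ with $2\Lambda^{-2}\le\gamma c_0^2/16$. Take $(g,u)$ from Lemma~\ref{toep} with $\epsilon=c_0^2/8$, where $u$ has degree $K$. Put
\[
H=K+\deg g+1,\qquad R=\Lambda\sum_k|u_k|,\qquad\tau=\|u\|^2/R^2,
\]
so that $\Lambda^{-2}/(K+1)\le\tau\le\Lambda^{-2}$. With $\beta=1+\gamma\int g-\gamma c_0/2\in(0,2)$, define
\[
\tilde u=R+e^{\ii H\omega}u,\qquad G=1+\gamma\Big(g-\int g\Big)+\frac\beta R\,{\rm Re}\,(e^{\ii H\omega}u).
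\]
Then $|G-1|\le2\gamma$, so $G/(1-2\gamma)$ takes values in $[1,\rho^2]$. Hence (\ref{approx}) applies to the function $J$ of the pair $(G,\tilde u)$.

A set that omits the index 0 has $R^2J\ge1/(2\tau)>1$. Any other set selects $R+e^{\ii H\omega}u_I$ for some $I$. Since $H$ exceeds both $K$ and $\deg g$,
\[
\int G\,|R+e^{\ii H\omega}u_I|^2=R^2+\beta\|u_I\|^2+\Big(1-\gamma\int g\Big)\|u_I\|^2+\gamma\int g|u_I|^2 .
\]
With $X=\mathcal E(I)-c_0t(I)/2\in[-1,1]$, this gives
\[
R^2J=\frac{1+2\tau t(I)+\gamma\tau X}{(1+\tau t(I))^2},\qquad\text{and so}\qquad|R^2J-1-\gamma\tau X|\le2\tau^2\le z,
\]
where $z=\gamma\tau c_0^2/16$.

For a satisfiable formula, some $I$ has $X\le-3c_0^2/8$, and $\min R^2J\le1-5z$. For an unsatisfiable formula, $X\ge-c_0^2/8$ for all $I$, and $\min R^2J\ge1-3z$. Take $\zeta=1/\lceil2/z\rceil$, so that $1/\zeta=O(K+1)$. As $(1+\zeta)(1-5z)<(1-\zeta)(1-3z)$, the formula is satisfiable exactly when $R^2J(\hat I)<1-3z$. \qed

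\end{document}
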